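# Support Pursuit under Quadratic Growth: The Exact Polynomial Degree of Finding a Sparse Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gradient support pursuit is usually analyzed under a restricted form of strong convexity. Shang et al. analyzed its sub-solver under the weaker quadratic growth condition and proposed taking many dense gradient steps between thresholdings. We determine what can be achieved when smoothness and quadratic growth are the only assumptions on the whole problem. Let a possibly non-convex function on $\mathbb R^d$ have an $L$-Lipschitz gradient and $\rho$-quadratic growth around an $s$-sparse minimizer. Fix $s$ and $\kappa=L/\rho>3$, and put $\omega=s(\kappa-3)/(\kappa+1)$. For large $d$, reducing a known error bound by a factor $\varepsilon\le1/4$ takes $\Theta(d^{\lfloor\omega\rfloor+1}\log(1/\varepsilon))$ value and gradient queries at $s$-sparse points. The upper bound is deterministic and needs the assumptions only on $2s$-sparse vectors. The lower bound covers randomized methods. If $\omega$ is not an integer, dense queries do not change this order. If $\omega$ is an integer and the assumptions hold globally, they reduce it to $d^{\omega+1/2}\log(1/\varepsilon)$, up to a factor $\log^2d$.

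**Keywords:** sparse learning; support pursuit; hard thresholding; quadratic growth; oracle complexity

## 1. Introduction

Many tasks in signal processing and machine learning ask for a model with few nonzero parameters. They lead to the problem

$$\min_{x\in\mathbb R^d}F(x),\quad\text{s.t. }\|x\|_0\le s, \tag{1}$$

where $s$ is much smaller than $d$. There are about $d^s$ possible supports. Pursuit methods avoid enumerating them by reading promising coordinates from the gradient. This paper studies how much enumeration can be avoided when $F$ is not convex, even along sparse directions.

### 1.1. Support Pursuit and Hard Thresholding Methods

Iterative hard thresholding [1,2], gradient support pursuit (GraSP) [3] and their stochastic variants [4] converge linearly under suitable restricted convexity and smoothness conditions. For fixed restricted constants, their iteration counts do not depend on $d$.

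Shang et al. [5] introduced stochastic recursive gradient support pursuit (SRGSP). It takes many unthresholded gradient steps and then thresholds once. Their Theorem 1 states that the sub-solver contracts under quadratic growth (QG), the weakest condition in the hierarchy of [6]. Their Theorem 2, which concerns the whole method, assumes a stable restricted Hessian with constant below $\sqrt2$.

This raises two questions. Can the whole method work under QG, and at what cost? Do dense iterates then have a provable advantage over sparse ones? We answer both for every condition number $\kappa>3$.

### 1.2. Our Contributions

Put $\omega=s(\kappa-3)/(\kappa+1)$. In the statements below, $s$ and $\kappa>3$ are fixed, $d\ge8s^2$, and a known error bound must be reduced by a factor $\varepsilon\le1/4$.

(1) We give a deterministic support pursuit method that converges linearly under smoothness and QG on $2s$-sparse vectors. It makes $O(d^{\lfloor\omega\rfloor+1}\log(1/\varepsilon))$ queries, all at $s$-sparse points.

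(2) We prove a matching lower bound for randomized methods with $s$-sparse queries, even when the assumptions hold on all of $\mathbb R^d$. If $\omega$ is not an integer, the bound also holds for dense queries.

(3) If $\omega$ is an integer and the assumptions hold globally, the optimal degree in $d$ for dense queries is $\omega+\frac12$. Our two bounds differ by a factor $O(\log^2d)$. The method that attains this degree runs dense gradient steps and then thresholds, as SRGSP does.

For example, take $s=2$ and allow dense queries. The optimal degree is $1$ for $3<\kappa<7$, it is $3/2$ at $\kappa=7$, and it is $2$ for $\kappa>7$. In general, enumerating all supports is optimal in $d$ once $\kappa>4s-1$. These are black-box complexity results, and the constants in our upper bounds are exponential in $s\log s$.

Section 2 fixes notation and reviews related work. Section 3 presents the method, Section 4 its analysis, and Section 5 the lower bounds. Section 6 concludes. The proofs are in the appendices.

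## 2. Related Work

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and $[d]=\{1,\dots,d\}$. The vector $x_I$ agrees with $x$ on $I$ and vanishes elsewhere, and $\mathbf 1_I$ is the indicator vector of $I$. The positive and negative parts of $x$ are $x_+$ and $x_-$. The set $\operatorname{supp}(x,m)$ indexes the $\min(m,d)$ largest entries of $x$ in magnitude, and $\mathcal H_m(x)$ keeps these entries. Ties are broken by any fixed rule.

### 2.2. Optimization under Quadratic Growth

For convex functions, QG is equivalent to the Polyak–Łojasiewicz inequality [6]. For $C^2$ functions the equivalence holds near the minimizers [7]. Global results without convexity require strong growth. Abbaszadehpeivasti, de Klerk and Zamani [8] proved linear convergence of gradient descent for $L/\rho<2$. Liao, Ding and Zheng [9] treated weakly convex functions whose growth constant exceeds the weak convexity modulus. Guille-Escuret et al. [10] found the exact dimension-free rate under a restricted secant inequality and an upper error bound.

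All these hypotheses exclude spurious stationary points in the region considered. In our range $L/\rho>3$ there can be spurious strict local minima.

### 2.3. Complexity of Sparse Optimization

Under restricted strong convexity, a large condition number can be handled by enlarging the output support [2]. Lin, Mirrokni and Woodruff [11] study the computational limits of that trade-off for least squares. Under QG alone, the evident method is a grid search on every support, which costs $O(d^s\log(1/\varepsilon))$ queries. We know of no earlier determination of the optimal degree.

Several of our tools are classical.

- Hiding a well that few queries can detect goes back to Nemirovsky and Yudin [12].
- The upper inequality of Lemma 1 is a partial-coordinate form of the interpolation inequality for smooth non-convex functions [13].
- Searching over small changes of the support appears in Beck and Eldar [14].
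- The growth argument in Lemma 3 resembles analyses of escape from saddle points [15].
- The isolating families of Section 3 are superimposed codes [16].

## 3. Our Overshooting Support Pursuit Method

**Assumption 1.** *The function $F$ is differentiable on $\mathbb R^d$, and there is an $s$-sparse point $x^*$ such that*

$$\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|\quad\text{if }|\operatorname{supp}(x)\cup\operatorname{supp}(y)|\le2s, \tag{2}$$

$$F(x)-F(x^*)\ge\tfrac\rho2\|x-x^*\|^2\quad\text{if }\|x\|_0\le2s. \tag{3}$$

**Assumption 2.** *Assumption 1 holds, and (2) and (3) hold for all $x,y\in\mathbb R^d$.*

Write $S=\operatorname{supp}(x^*)$ and $F^*=F(x^*)$. Applying (3) along the coordinate lines through $x^*$ gives $\nabla F(x^*)=0$.

A *query* at $x$ returns $F(x)$ and $\nabla F(x)$. A method is given $s,L,\rho,\varepsilon$, an $s$-sparse point $x^0$, and a number $R\ge\|x^0-x^*\|$. It *succeeds* if its output is within $\varepsilon R$ of $x^*$.

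We divide $F$ by $L$, so that $L=1$ and $\rho=1/\kappa$. Throughout, $\kappa>3$ and

$$\beta=\frac1{\kappa-1},\qquad \alpha=\frac14+\frac\beta2,\qquad w=\frac{\kappa-3}{\kappa+1},\qquad\omega=ws.$$

These constants satisfy

$$\beta<\tfrac12,\qquad\rho(1+\beta)=\beta,\qquad(1-\rho)(1+\beta)=1,\qquad\alpha w=\tfrac14-\tfrac\beta2. \tag{4}$$

The method has two parameters: an integer $k\in[1,s]$ and a margin $\zeta\in(0,1]$. They determine a precision, a list length and a grid:

$$\delta^2=\frac{\zeta}{64\kappa},\qquad m=\lceil16s/\delta^4\rceil,\qquad G=\frac\delta{\sqrt s}\mathbb Z\cap[-2,2].$$

A *grid vector on $J$* has entries in $G$ and vanishes outside $J$.

> **Algorithm 1: One outer iteration of overshooting support pursuit (OSP)**
>
> **Input:** an $s$-sparse $x^0$ with $\|x^0-x^*\|\le1$.
> 1. Create a node $(T,x^0_T+z)$ for every $T\subseteq\operatorname{supp}(x^0)$ and every grid vector $z$ on $T$.
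> 2. For every node $(T,a)$ with $|T|<s$, including those created in this step, obtain a list from Algorithm 2. Create the nodes $(T\cup\{i\},a+v\mathbf 1_{\{i\}})$ for all listed $i$ and all $v\in G$.
>
> **Output:** the point $a$ with the smallest $F(a)$ among all nodes.

For a general radius $R$, we apply Algorithm 1 to $R^{-2}F(R\,\cdot)$ and $x^0/R$, and scale the output back. OSP repeats this $\lceil\log_2(1/\varepsilon)\rceil$ times, halving $R$ each time.

> **Algorithm 2: Sparse sub-solver at a node $(T,a)$**
>
> A *trial* is a pair $(J,z)$ with $J\subseteq T^c$, $|J|\le s-|T|$, and $z$ a grid vector on $J$ with $\|z\|\le2$.
> 1. Create all trials with $|J|\le k$.
> 2. For every created trial, query $a+z$ and set
> $$\sigma=F(a+z)-\tfrac\rho2\|z\|^2,\qquad Z=\operatorname{supp}(\nabla F(a+z),m).$$
> Create all trials of the form $(J\cup\{i\},z+v\mathbf 1_{\{i\}})$ with $i\in Z\setminus(T\cup J)$ and $v\in G$, and process them in the same way.
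>
> **Output:** the list $(J\cup Z)\setminus T$ of the trial with the smallest score $\sigma$.

Only the first $k$ coordinates of a trial are enumerated over all of $[d]$. The gradient proposes the others. Because the score subtracts $\frac\rho2\|z\|^2$, the most useful trial overshoots the true coefficients by the factor $1+\beta$.

When $\omega$ is an integer, we also use a dense sub-solver. Put $\nu=(32\kappa s)^{-1/2}$ and $n_0=18s/\nu^2$. Fix a family $\mathcal P$ of subsets of $[d]$ such that, for every $s$-set $S'$ and $i\in S'$, some $P\in\mathcal P$ has $P\cap S'=\{i\}$. A uniformly random subset does this for a given pair with probability $2^{-s}$. By a union bound, a family of size $\lceil2^s(1+\log(sd^s))\rceil$ exists.

> **Algorithm 3: Dense sub-solver, for integer $\omega$**
>
> Start with $\Lambda=[d]$. While $n:=|\Lambda|\ge n_0$:
> 1. Set $b=\lfloor n/n_0\rfloor$ and $\gamma=\nu^2/(4b)$. Partition each of $\Lambda$ and $[d]$ into as few blocks of size at most $b$ as possible.
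> 2. Call $(K,B)$ admissible if $|K|=\omega$ and either $B$ is a block of $\Lambda$, or $K$ meets $\Lambda$ and $B$ is a block of $[d]$.
> 3. Range over all admissible $(K,B)$, all $P\in\mathcal P$, all sign vectors $\chi$ supported on $K$, and all multiples $\tau\in[0,1]$ of $\sqrt{\gamma/(16s)}$. Put $z=(1+\beta)\tau\chi$. Start from each of $\xi^0=\pm\frac\nu{2b}\mathbf 1_{(B\cap P)\setminus K}$. For $0\le j<\lceil\log_{3/2}(1/\gamma)\rceil$, compute
> $$h^j=\nabla F(z+\xi^j)_{K^c},\qquad\xi^{j+1}=\xi^j-h^j,\qquad\sigma^j=F(z+\xi^j)-\tfrac12\|h^j\|^2-\tfrac\rho2\|z\|^2.$$
> 4. For the run and step with the smallest $\sigma^j$, set $\Lambda=K\cup\operatorname{supp}(\xi^{j+1},\lceil2s/\gamma\rceil)$.
>
> **Output:** $\Lambda$.

*Dense OSP* is OSP with $k=\omega$ and $\zeta=1/(8s^4)$, where the output of Algorithm 3 is added to the list of the node $(\emptyset,0)$.

## 4. Convergence Analysis

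### 4.1. Properties of Our Sub-solvers

Both sub-solvers rest on a two-sided estimate that uses the gradient on a chosen set of coordinates.

**Lemma 1.** *Let $I\subseteq[d]$, $e=x-x^*$ and $h=\nabla F(x)_I$. Suppose that Assumption 2 holds, or that Assumption 1 holds and $|\operatorname{supp}(x)\cup S\cup I|\le2s$. Then*

$$\frac\rho2\|e_{I^c}\|^2+\frac\beta2\|e_I-h\|^2\ \le\ F(x)-\frac12\|h\|^2-F^*\ \le\ \frac12\|e_{I^c}\|^2+\frac14\|e_I-h\|^2+\langle h,e_I-h\rangle. \tag{5}$$

Thus error that the gradient does not reveal has a weight between $\beta/2$ and $1/4$ in the objective. This range is narrower than the usual one, from $\rho/2$ to $1/2$.

Call a node $(T,a)$ *correct* if $S\cap\operatorname{supp}(x^0)\subseteq T\subseteq S$ and $|a_i-x_i^*|\le\delta/\sqrt s$ for all $i\in T$. Its *remainder* is $u=x^*_{S\setminus T}$. Since $x^0$ vanishes on $S\setminus T$, we have $\|u\|\le1$. Define

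$$\Gamma_k(u)=\|\mathcal H_k(u)\|^2-w\|u\|^2.$$

**Lemma 2.** *Under Assumption 1, if a correct node has $\Gamma_k(u)\ge8\delta^2$, then the output of Algorithm 2 meets $S\setminus T$.*

So a new true coordinate can be found when $k$ entries carry more than a fraction $w$ of the remaining energy. The next lemma handles the borderline case.

**Lemma 3.** *Let Assumption 2 hold and let $\omega$ be an integer. Algorithm 3 returns fewer than $n_0$ indices after $O_{s,\kappa}(d^{\omega+1/2}\log^2d)$ queries. Suppose that a correct node satisfies*

$$\|u\|^2\ge\frac1{8\kappa},\qquad\Gamma_\omega(u)<\frac{\|u\|^2}{8s^4}.$$

*Then this node is $(\emptyset,0)$, and the output of Algorithm 3 meets $S$.*

### 4.2. Convergence Property of OSP

**Theorem 1.** *Let Assumption 1 hold with $\kappa>3$. Let $k$ be an integer with $\omega<k\le s$, and put $\zeta=k/s-w$. The outer iterates of OSP satisfy $\|x^t-x^*\|\le2^{-t}R$. Each outer iteration makes at most*

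$$d^k(\kappa s/\zeta)^{Cs}$$

*queries, all at $s$-sparse points, where $C$ is an absolute constant.*

The choice $k=\lfloor\omega\rfloor+1$ is always allowed, because $\omega<s$. Condition (2) measures the whole gradient, but the proof only needs to bound $m$ of its entries. Hence (2) may be replaced by $L$-smoothness of the restrictions of $F$ to coordinate subspaces of dimension at most $2s+m$.

**Theorem 2.** *Let Assumption 2 hold with $\kappa>3$, and let $\omega$ be an integer. The outer iterates of dense OSP satisfy $\|x^t-x^*\|\le2^{-t}R$. Each outer iteration makes $O_{s,\kappa}(d^{\omega+1/2}\log^2d)$ queries.*

Appendix A proves the results of this section.

## 5. Lower Bounds

### 5.1. Worst-Case Functions

For $u\in\mathbb R^d$ with nonnegative entries, define

$$\Psi_u(y)=\max\Big\{\frac{\|y_+\|^2}{4\alpha},\ \langle u,y\rangle-\alpha w\|u\|^2\Big\},\qquad F_u(x)=\frac12\|x\|^2-\min_y\big\{\Psi_u(y)+\|x-y\|^2\big\}. \tag{6}$$

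For $u=0$ this is the strongly convex function $F_0(x)=\frac\rho2\|x_+\|^2+\frac12\|x_-\|^2$.

**Lemma 4.** *If $u\ge0$ is $s$-sparse, then $F_u$ satisfies Assumption 2 with $x^*=u$. Moreover, $F_u$ and $F_0$ have the same value and gradient at $x$ unless*

$$2\langle u,p\rangle-\|p\|^2>w\|u\|^2,\qquad\text{where }p=\frac{x_+}{1+\beta}. \tag{7}$$

For $u\ne0$, it follows that the origin is a strict local minimizer of $F_u$. SRGSP, started there with all component functions equal to $F_u$, never moves. The sub-solver guarantee of [5, Theorem 1] therefore needs a hypothesis beyond QG and smoothness. This example does not conflict with [5, Theorem 2], whose Hessian condition excludes it.

### 5.2. Query Complexity

**Theorem 3.** *Let $\kappa>3$, $d\ge8s^2$, $\varepsilon\le1/4$, $1\le q\le d$ and $k=\lfloor\omega\rfloor+1$. Suppose that a randomized method makes at most $N$ queries, each with at most $q$ nonzero entries. Suppose also that, given $x^0=0$ and $R=1$, it succeeds with probability at least $1/2$ on every function satisfying Assumption 2 with $\|x^*\|\le1$. Then, for some $c=c(s,\kappa)>0$,*

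$$N\ge\begin{cases}c\,d^{k}\log(1/\varepsilon),&\omega\notin\mathbb Z,\\ c\,q^{-1/2}d^{k}\log(1/\varepsilon),&\omega\in\mathbb Z.\end{cases}$$

The theorem covers finite-sum methods, since all components may be taken equal. Combining Theorems 1–3 gives our main result.

**Corollary 1.** *Fix $s$ and $\kappa>3$. For $d\ge8s^2$ and $\varepsilon\le1/4$, the optimal deterministic and randomized query complexities under Assumption 2 are as in Table 1. The three $\Theta$-entries also hold under Assumption 1.*

**Table 1.** Optimal number of queries, divided by $\log(1/\varepsilon)$.

| | $s$-sparse queries | Arbitrary queries |
|---|---|---|
| $\omega\notin\mathbb Z$ | $\Theta(d^{\lceil\omega\rceil})$ | $\Theta(d^{\lceil\omega\rceil})$ |
| $\omega\in\mathbb Z$ | $\Theta(d^{\omega+1})$ | $\Omega(d^{\omega+1/2})$ and $O(d^{\omega+1/2}\log^2d)$ |

For $\kappa>3$, dense iterates therefore lower the degree exactly at the values $\kappa=(3s+j)/(s-j)$, $j=1,\dots,s-1$. The leading exponent also persists when $s$ grows.

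**Corollary 2.** *Fix $\kappa>3$ and $\varepsilon=1/4$. Let $s\to\infty$ with $\log s=o(\log d)$. Under either assumption, and for either type of query, the optimal number $N$ of queries satisfies*

$$\log N=\Big(\frac{\kappa-3}{\kappa+1}+o(1)\Big)s\log d.$$

Appendix B proves the results of this section.

## 6. Conclusions and Future Work

Support pursuit can converge linearly under smoothness and quadratic growth alone. For $\kappa>3$, the unavoidable cost is that of enumerating a fraction $(\kappa-3)/(\kappa+1)$ of the support. Under global assumptions, dense gradient steps save a factor $\sqrt d$, up to logarithms, at $s-1$ critical condition numbers. At every other $\kappa>3$ they do not change the order.

We have not removed the factor $\log^2d$ at the critical values. We also leave open the critical case with dense queries under Assumption 1 only, the sharp dependence on $s$, and the low-rank analogue.

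## Appendix A. Proofs of the Upper Bounds

By (4), for any vectors $z$ and $v$,

$$\tfrac12\|z-v\|^2-\tfrac\rho2\|z\|^2=\tfrac{1-\rho}2\|z-(1+\beta)v\|^2-\tfrac\beta2\|v\|^2.$$

Let $u_K=\mathcal H_k(u)$. Taking $v=u_K$ and using (4) again gives

$$\tfrac12\|z-u_K\|^2-\tfrac\rho2\|z\|^2+\tfrac14\|u_{K^c}\|^2=\tfrac\beta2\|u\|^2-\alpha\Gamma_k(u)+\tfrac{1-\rho}2\|z-(1+\beta)u_K\|^2. \tag{A1}$$

At a correct node we compare scores with the level $f=F^*+\frac\beta2\|u\|^2$.

**Proof of Lemma 1.** All points used below are supported on $\operatorname{supp}(x)\cup S\cup I$, where smoothness and growth hold. If $y-x$ is supported on $I$, smoothness gives

$$F(x)+\tfrac12\|h\|^2-\tfrac12\|y-x-h\|^2\le F(y)\le F(x)-\tfrac12\|h\|^2+\tfrac12\|y-x+h\|^2. \tag{A2}$$

First take $y_I=x_I^*+(1+\beta)(e_I-h)$, so that $y-x+h=\beta(e_I-h)$. The upper bound in (A2) and growth at $y$ give

$$F(x)-\tfrac12\|h\|^2-F^*\ge\tfrac\rho2\|e_{I^c}\|^2+\tfrac12\big(\rho(1+\beta)^2-\beta^2\big)\|e_I-h\|^2.$$

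Since $\rho(1+\beta)^2-\beta^2=\beta$, this is the left inequality of (5).

Next take $y_I=x^*_I+(e_I+h)/2$, so that $y-x-h=-(e_I+h)/2$. Since $\nabla F(x^*)=0$, we have $F(y)\le F^*+\frac12\|y-x^*\|^2$. The lower bound in (A2) gives

$$F(x)+\tfrac12\|h\|^2-F^*\le\tfrac12\|e_{I^c}\|^2+\tfrac14\|e_I+h\|^2.$$

Expanding $e_I+h=(e_I-h)+2h$ yields the right inequality. ∎

**Proof of Lemma 2.** For a created trial $(J,z)$, put

$$x=a+z,\qquad M=S\setminus(T\cup J),\qquad V=\|u_M\|^2\le1,\qquad D=\|(x-x^*)_{M^c}\|^2.$$

We have $\|\nabla F(x)_Z\|\le\|x-x^*\|\le\delta+2+1\le4$. Suppose that $M\cap Z=\emptyset$. Then $\|\nabla F(x)_M\|\le4\sqrt{s/m}\le\delta^2$. Expanding (5) with $I=M$ and applying Cauchy–Schwarz gives

$$\tfrac\rho2D+\tfrac\beta2V-\tfrac12\delta^2\le F(x)-F^*\le\tfrac12D+\tfrac14V+\tfrac12\delta^2. \tag{A3}$$

*A trial that misses the remainder has a high score.* If $J\cup Z$ misses $S\setminus T$, then $M=S\setminus T$, $V=\|u\|^2$ and $D\ge\|z\|^2$. By (A3), its score is at least $f-\delta^2/2$.

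*Some trial has a lower score.* Let $K\subseteq S\setminus T$ be the support of $\mathcal H_k(u)$. Start with $J=K$, and let $z_K$ be $(1+\beta)u_K$ rounded toward zero to the grid. While $Z$ contains an index $i\in M$, add $i$ to $J$ and let $z_i$ be $u_i$ rounded toward zero. Throughout, $T\cup J\subseteq S$ and $\|z\|\le1+\beta<2$. Hence Algorithm 2 creates all these trials.

The last of them has $M\cap Z=\emptyset$ and $V\le\|u_{K^c}\|^2$. The squared rounding errors on $T\cup J$ sum to at most $\delta^2$. Using $\|z\|\ge\|z_K\|$, (A3) and (A1), its score satisfies

$$\sigma\le f-\alpha\Gamma_k(u)+\delta^2<f-\delta^2.$$

The last step uses $\alpha>1/4$. The trial with the smallest score therefore cannot miss $S\setminus T$. ∎

**Proof of Theorem 1.** Consider one outer iteration, scaled so that $R=1$. Step 1 of Algorithm 1 creates a correct node with $T=S\cap\operatorname{supp}(x^0)$.

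Suppose that a correct node has $\|u\|^2\ge1/(8\kappa)$. Then $|T|<s$. Since $u$ is $s$-sparse,

$$\Gamma_k(u)\ge(k/s-w)\|u\|^2\ge\zeta/(8\kappa)=8\delta^2.$$

By Lemma 2, the list contains some $i\in S\setminus T$. As $|x_i^*|\le1$, one child of the node is correct and has a larger $T$.

Hence some correct node has $\|u\|^2<1/(8\kappa)$. At this node, $\|a-x^*\|^2\le\delta^2+1/(8\kappa)\le1/(4\kappa)$. The output $x^1$ is $s$-sparse, so

$$\frac1{2\kappa}\|x^1-x^*\|^2\le F(x^1)-F^*\le F(a)-F^*\le\frac1{8\kappa}.$$

Thus $\|x^1-x^*\|\le1/2$.

There are at most $(1+|G|)^s(1+(s+m)|G|)^s$ nodes. Each creates at most $(1+d|G|)^k(1+m|G|)^s$ trials. Since $|G|=O(\sqrt{\kappa s/\zeta})$ and $m=O(s\kappa^2/\zeta^2)$, the query bound follows. ∎

**Proof of Lemma 3.** Here $1\le\omega\le s-1$. Implied constants depend on $s$ and $\kappa$.

*Step 1: Cost.* A new list has size at most

$$\omega+\lceil8sb/\nu^2\rceil\le9sb/\nu^2\le n/2.$$

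Since $b\ge n/(2n_0)$, the number of admissible pairs is at most

$$d^\omega\lceil n/b\rceil+nd^{\omega-1}\lceil d/b\rceil=O(d^\omega).$$

There are $O(\log d)$ sets $P$, $O(\sqrt n)$ values of $\tau$, and $O(\log n)$ steps in each run. Summing over the geometrically decreasing values of $n$ gives $O(d^{\omega+1/2}\log^2d)$ queries.

*Step 2: The remainder is almost flat.* Let $v_1\ge\dots\ge v_s\ge0$ be the $s$ largest magnitudes in $u$, and write $\Gamma=\Gamma_\omega(u)$. Then

$$\Gamma=\frac1s\sum_{i\le\omega<j\le s}(v_i^2-v_j^2)\ge\frac{v_1(v_1-v_s)}s.$$

The hypothesis and $\|u\|^2\le sv_1^2$ give $v_1-v_s\le v_1/(8s^2)$. Consequently,

$$v_s\ge v_1/2\ge\nu,\qquad2s(v_1-v_s)^2\le\Gamma/4\le\alpha\Gamma. \tag{A4}$$

In particular, $u$ has $s$ nonzero entries. Hence $T=\emptyset$, $a=0$ and $u=x^*$.

The initial list meets $S$. It remains to show that each pass of the loop preserves this property.

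*Step 3: Some score is at most $f-\gamma/8$.* Let $K=\operatorname{supp}(u,\omega)$. If $\Lambda$ contains some $i\in S\setminus K$, let $B$ be its block in $\Lambda$. Otherwise $K$ meets $\Lambda$. In that case take any $i\in S\setminus K$, and let $B$ be its block in $[d]$. In both cases $(K,B)$ is admissible.

Choose $P$ with $P\cap S=\{i\}$, give $\xi^0$ the sign of $u_i$, and let $\chi=\operatorname{sign}(u_K)$. Choose $\tau$ with $|\tau-v_1|\le\sqrt{\gamma/(16s)}$. By (4) and (A4),

$$\tfrac{1-\rho}2\|z-(1+\beta)u_K\|^2\le\sum_{l\le\omega}(\tau-v_l)^2\le2s(\tau-v_1)^2+2s(v_1-v_s)^2\le\tfrac\gamma8+\alpha\Gamma. \tag{A5}$$

Put $u'=u_{K^c}$ and $Q_j=\langle\xi^j,u'\rangle-\|\xi^j\|^2$. Then

$$Q_0\ge\frac{\nu^2}{2b}-\frac{\nu^2}{4b}=\gamma,\qquad Q_j\le\frac{\|u'\|^2}4\le\frac14.$$

Apply (5) at $z+\xi^j$ with $I=K^c$. Here $e_{I^c}=z-u_K$ and $e_I-h^j=\xi^{j+1}-u'$. Direct expansion gives

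$$\tfrac14\|\xi^{j+1}-u'\|^2+\langle\xi^j-\xi^{j+1},\xi^{j+1}-u'\rangle=\tfrac14\|u'\|^2+\tfrac12Q_{j+1}-Q_j-\|\xi^j-\tfrac12\xi^{j+1}\|^2.$$

Together with (A1) and (A5), this yields

$$\sigma^j\le f+\tfrac\gamma8+\tfrac12Q_{j+1}-Q_j.$$

If $Q_{j+1}\ge\frac32Q_j$ held at every step, the final value of $Q$ would be at least $1$, which is impossible. At the first step where it fails, $Q_j\ge\gamma$. At that step $\sigma^j\le f+\gamma/8-Q_j/4\le f-\gamma/8$.

*Step 4: The winning list meets $S$.* Let $K$ and $p=\xi^{j+1}$ now belong to the winning run and step. Suppose that the new list misses $S$. Then $u_K=0$, so the left inequality of (5) gives

$$\sigma^j\ge F^*+\tfrac\beta2\|p-u\|^2=f-\tfrac\beta2\big(2\langle p,u\rangle-\|p\|^2\big).$$

The $\lceil2s/\gamma\rceil$ largest entries of $p$ lie outside $S$. Hence $\langle p,u\rangle\le\|p_S\|\le\sqrt{\gamma/2}\,\|p\|$, and so $2\langle p,u\rangle-\|p\|^2\le\gamma/2$. It follows that $\sigma^j\ge f-\beta\gamma/4>f-\gamma/8$. This contradicts Step 3. ∎

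**Proof of Theorem 2.** Consider a correct node with $\|u\|^2\ge1/(8\kappa)$. If $\Gamma_\omega(u)\ge\zeta\|u\|^2$, then $\Gamma_\omega(u)\ge8\delta^2$ and Lemma 2 applies. Otherwise Lemma 3 applies. In either case the node has a correct child, so the error bound follows as in Theorem 1.

There are $O_{s,\kappa}(1)$ nodes, and each call of Algorithm 2 costs $O_{s,\kappa}(d^\omega)$ queries. Algorithm 3 is called once. ∎

## Appendix B. Proofs of the Lower Bounds

**Proof of Lemma 4.** We use the following standard properties of Moreau envelopes [17, Chapters 4 and 12]. For a finite convex $\Psi$, the function $y\mapsto\Psi(y)+\|x-y\|^2$ has a unique minimizer $y(x)$. The minimum value is differentiable in $x$, with gradient $2(x-y(x))$. The map $x\mapsto2y(x)-x$ is $1$-Lipschitz.

*Smoothness.* The function $\Psi_u$ is convex, so $\nabla F_u(x)=2y(x)-x$ is $1$-Lipschitz.

*Growth.* Since $u\ge0$, we have $\|y_+\|\le\|y+\beta u\|$. Since $\alpha-\beta=\alpha w$, we also have

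$$\frac{\|y+\beta u\|^2}{4\alpha}\ge\langle y+\beta u,u\rangle-\alpha\|u\|^2=\langle u,y\rangle-\alpha w\|u\|^2.$$

Hence $\Psi_u(y)\le\|y+\beta u\|^2/(4\alpha)$. Using $1+4\alpha=2(1+\beta)$, we obtain

$$F_u(x)\ge\frac12\|x\|^2-\frac{\|x+\beta u\|^2}{2(1+\beta)}=\frac\rho2\|x-u\|^2-\frac\beta2\|u\|^2.$$

Keeping only the affine branch of $\Psi_u$ gives

$$F_u(u)\le\big(\tfrac12-\tfrac34+\alpha w\big)\|u\|^2=-\tfrac\beta2\|u\|^2.$$

These two bounds prove (3) on all of $\mathbb R^d$, with $x^*=u$.

*Agreement with $F_0$.* The minimizer in (6) for $\Psi_0$ is $y=2\alpha p-x_-$, and $\Psi_0(y)=\alpha\|p\|^2$. If (7) fails, then

$$\langle u,y\rangle-\alpha w\|u\|^2\le\alpha\big(2\langle u,p\rangle-w\|u\|^2\big)\le\Psi_0(y).$$

Thus $\Psi_u(y)=\Psi_0(y)$. As $\Psi_u\ge\Psi_0$ everywhere, $y$ is also the minimizer for $\Psi_u$. The values and gradients therefore agree. ∎

**Proof of Theorem 3.** Let $S$ be a uniformly random $s$-subset of $[d]$. Independently, let $\log r$ be uniform on $[\log(2\varepsilon),0]$. This interval has length $\ell\ge\frac12\log(1/\varepsilon)$. The objective is $F_u$ with $u=r\mathbf 1_S/\sqrt s$.

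*Step 1: A rank inequality.* Fix a unit vector $y\ge0$, and relabel the coordinates so that $y_1\ge\dots\ge y_d$. Write $S=\{m_1<\dots<m_s\}$ and $Y=\sum_{i\in S}y_i$. For $0\le j<s$,

$$Y\le\sum_{i\le j}y_{m_i}+s\,y_{m_{j+1}},\qquad\sum_{i\le j}y_{m_i}^2+(m_{j+1}-j)\,y_{m_{j+1}}^2\le1.$$

By Cauchy–Schwarz,

$$Y^2\le j+\frac{s^2}{m_{j+1}-j}. \tag{B1}$$

We also use that $Y^2\le s$, and that a given $k$-set lies in $S$ with probability at most $(s/d)^k$.

*Step 2: One query.* Fix a $q$-sparse query $x$, and call it *informative* if (7) holds. This requires $p\ne0$. Put $y=p/\|p\|$ and $t=r/\|p\|$. Then (7) reads

$$wt^2-2tY/\sqrt s+1<0.$$

This has solutions only if $Y^2>\omega$. In that case $\log t$ must lie in an interval of length

$$2\log\frac{Y+\sqrt{Y^2-\omega}}{\sqrt\omega}=2\operatorname{arsinh}\sqrt{\frac{Y^2-\omega}\omega}\le2\sqrt{\frac{Y^2-\omega}\omega}.$$

Therefore

$$\Pr(x\text{ is informative})\le\frac{2E}{\ell\sqrt\omega},\qquad E:=\mathbb E\sqrt{(Y^2-\omega)_+}. \tag{B2}$$

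Let $j=\lfloor\omega\rfloor=k-1$. Suppose first that $\omega\notin\mathbb Z$. By (B1), $Y^2>\omega$ forces $m_k<C_1:=j+s^2/(\omega-j)$. A union bound over $m_1,\dots,m_k$ gives

$$E\le\sqrt s\,(C_1s/d)^k. \tag{B3}$$

Suppose instead that $\omega=j\ge1$. If $Y^2>j$, then (B1) with $j-1$ in place of $j$ forces $m_j\le2s^2$. Also $m_k\le q$, since otherwise at most $j$ terms of $Y$ are nonzero and $Y^2\le j$. Summing over the value of $m_k$ and using (B1) once more gives

$$E\le(2s^2)^j\Big(\frac sd\Big)^k\sum_{i=j+1}^q\frac s{\sqrt{i-j}}\le2s(2s^2)^j\Big(\frac sd\Big)^k\sqrt q. \tag{B4}$$

Let $\bar E$ denote the applicable bound in (B3) or (B4). It does not depend on $x$.

*Step 3: The whole run.* Fix the random seed of the method and run it on $F_0$. Its queries and its output $\hat x$ do not depend on $u$. By Lemma 4, the run on $F_u$ is identical unless one of these queries is informative. By (B2), that event has probability at most $2N\bar E/(\ell\sqrt\omega)$.

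If $\|\hat x-u\|\le\varepsilon\le r/2$, then $\hat x\ne0$ and the angle between $\hat x$ and $u$ is at most $\pi/6$. For $y=|\hat x|/\|\hat x\|$, this gives $Y^2\ge3s/4$. By (B1) with $j=0$, we get $m_1\le4s/3$. That event has probability at most $4s^2/(3d)<1/4$.

Averaging over the seed, success probability $1/2$ requires

$$N\ge\frac{\ell\sqrt\omega}{8\bar E}. \tag{B5}$$

Substituting (B3) and (B4) proves the theorem. ∎

**Proof of Corollary 1.** Apply Theorem 3 with $q=s$ and with $q=d$. Apply Theorem 1 with $k=\lfloor\omega\rfloor+1$, and Theorem 2 when $\omega$ is an integer. Assumption 2 implies Assumption 1, so the lower bounds hold under both. ∎

**Proof of Corollary 2.** For large $s$, Theorem 1 applies with $k=\lfloor\omega\rfloor+2\le s$ and $\zeta\ge1/s$. It gives $\log N\le(\omega+2)\log d+O(s\log s)$.

For the lower bound, choose $\kappa'\in(3,\kappa]$ such that the corresponding $\omega'$ lies in $(\omega-1,\omega]$ and has fractional part $1/2$. The function class for $\kappa'$ is contained in that for $\kappa$. Now $C_1\le3s^2$, so (B3) and (B5) give

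$$\log N\ge(\omega-1)\log\frac d{3s^3}-O(\log s).$$

Both bounds equal $(w+o(1))s\log d$. ∎
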